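# Cube-Root Estimation of Manski's Binary Choice Model in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum score estimator learns a linear classifier at rate $n^{-1/3}$ under a conditional median restriction and a margin condition, but it is NP-hard to compute. We attain this rate in polynomial time with a Recursive Importance-weighted Score Estimator (RISE). As in Manski's identification theorem, one regressor must be continuous with wide support. The other $d$ regressors may be discrete or adversarially chosen, and the choice probability need not be smooth or monotone. One pass of RISE takes $O(nd^2)$ operations and has error $\tilde O(\sqrt d\,n^{-1/3})$. For light-tailed regressors the error improves to $\tilde O((d/n)^{1/3})$, which is minimax optimal up to logarithms. With other parameters, the same recursion attains the optimal exponent of $n$ for disagreement error under every Tsybakov noise condition.

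## 1 Introduction

In the binary choice model of Manski (1975, 1985), we observe regressors $(v,z)\in\mathbb R\times\mathbb R^d$ and a label
$$y=\operatorname{sign}(v+\langle\beta,z\rangle+e),\qquad \operatorname{median}(e\mid v,z)=0 .$$
The law of $e$ may otherwise depend on $(v,z)$ in any way. Thus the Bayes classifier is a halfspace, and the noise rate is an unknown function of the example. In a standard application, $-v$ is a posted price, $z$ describes a customer, and $y$ records a purchase.

Manski's maximum score estimator minimizes the number of training errors. It converges at rate $n^{-1/3}$ (Kim and Pollard, 1990). In growing dimension its rate under a margin condition is $(d/n)^{1/3}$, which is minimax up to logarithms (Mukherjee et al., 2021). However, the minimization is NP-hard (Johnson and Preparata, 1978), and exact solvers use integer programming (Florios and Skouras, 2008). Smoothed versions need a smooth model and remain nonconvex (Horowitz, 1992; Feng et al., 2022). Root-$n$ estimators require further restrictions (Lewbel, 2000; Liu et al., 2026). To our knowledge, it has remained open whether a polynomial-time estimator can reach the cube-root rate when the noise obeys only the median and margin conditions.

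The closest efficient algorithms come from learning homogeneous halfspaces with Tsybakov noise (Diakonikolas et al., 2020b; Zhang and Li, 2021; Li and Zhang, 2023). They assume a *well-behaved* design, with exponential tails and two-sided density bounds on every two-dimensional projection. This excludes an intercept and binary regressors. In the cube-root regime, the best of these guarantees is that of Zhang and Li. It uses $\tilde O(d/\epsilon^2)$ labels from a band of width about $\epsilon^2$, and hence $\tilde O(d/\epsilon^4)$ observations.

Some condition on the design is needed. Without one, reaching the Bayes error is cryptographically hard even under Massart noise (Diakonikolas et al., 2022). We use a quantitative form of Manski's own condition: given $z$, the regressor $v$ has a density on an interval that covers the decision threshold.

**Our Contributions.**

- For arbitrary, even adaptively chosen, regressors $z$, RISE has error $\tilde O(\sqrt d\,n^{-1/3})$ (Theorem 9).
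- For light-tailed regressors, which may be discrete, its error is $\tilde O((d/n)^{1/3})$. We prove a matching lower bound (Theorem 10).
- Under Tsybakov noise with any exponent $\alpha\in(0,1)$ and any law of $z$, its disagreement with the Bayes classifier is $\tilde O(d\,(d/n)^{\alpha/(2-\alpha)})$. The exponent of $n$ is optimal (Theorem 11 and Corollary 12).

| Method | Observations | Design | Polynomial time |
|---|---|---|---|
| Maximum score (Mukherjee et al., 2021) | $d/\epsilon^3$ | identifiability condition | N |
| Diakonikolas et al. (2020b) | $(d/\epsilon)^{O(1)}$ | well-behaved | Y |
| Li and Zhang (2023) | $d/\epsilon^{12}$ | well-behaved | Y |
| Zhang and Li (2021) | $d/\epsilon^4$ | well-behaved | Y |
| RISE (Theorem 9) | $d^{3/2}/\epsilon^3$ | continuous $v$, arbitrary $z$ | Y |
| RISE (Theorem 10) | $d/\epsilon^3$ | continuous $v$, light-tailed $z$ | Y |

*Table 1: Observations sufficient for estimation error $\epsilon$ in the cube-root regime, omitting logarithms. The design conditions are not nested. Theorem 9 measures error in the index $\langle\beta,z\rangle$, because an arbitrary design need not identify $\beta$.*

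**Notational Conventions.** We write $\|x\|_H^2=x^\top Hx$. The $\sigma$-algebra $\mathcal F_t$ is generated by the first $t$ observations. The true index and the mean label are
$$g_t=v_t+\langle\beta,z_t\rangle,\qquad \mu_t=\mathbb E[y_t\mid\mathcal F_{t-1},z_t,v_t].$$
We assume $n\ge5$ and put $\ell=\log(nR)$ and $\Lambda=d\ell$, where $R\ge1$ is the norm bound of Section 4. The model parameters $c,f_0,f_1,L,A,\alpha$ are known constants, and $C$ denotes a constant depending only on them. Running times count real arithmetic operations.

**Organization.** Section 2 explains the obstacle, and Section 3 presents RISE. Section 4 lists the assumptions. Section 5 states the results, Section 6 proves them, and Section 7 concludes. Auxiliary lemmas are proved in the appendix.

## 2 Binary Choice Preliminaries

This section is motivation only.

### 2.1 Band Estimators

The median restriction says that $\mu g\ge0$ at every $(v,z)$. Given an estimate $w$, split the true index as $g=m+\xi$. Here $m=v+\langle w,z\rangle$ is observed, and $\xi=\langle\beta-w,z\rangle$ is the error.

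Band methods move $w$ in the direction $yz$ whenever $|m|<h$. The progress of such a step is proportional to $y\xi=yg-ym$. When the error has size $\epsilon$, the margin condition guarantees only order $\epsilon^2$ from the first term. The second term can have mean of order $h$, because the choice probability may jump inside the band. The usual analysis therefore takes $h\approx\epsilon^2$, whereas the cube-root rate needs $h$ proportional to $\epsilon$.

### 2.2 Importance Weights

Attach a Gaussian law $N(w,H^{-1})$ to the estimate, and let $s^2=z^\top H^{-1}z$. The offset $m$ would vanish if this law were centered at $w-mH^{-1}z/s^2$. The likelihood ratio of the shifted law to the original one, evaluated at $\beta$, is $\exp(-m\xi/s^2-m^2/(2s^2))$. Its linearization in $m$ is $q=1-m\xi/s^2$, and
$$gq=\Big(1-\frac{m^2}{s^2}\Big)\xi-m\Big(\frac{\xi^2}{s^2}-1\Big).\tag{1}$$

The right side is, to first order, a change in Gaussian log-density at $\beta$. Its first term comes from moving the mean and its second from changing the precision. Moreover, $ygq$ has nonnegative mean whenever $q\ge0$, however irregular the noise is. A joint update of mean and precision can therefore remove the offset term.

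## 3 RISE Algorithm

RISE maintains a vector $w_t$ and a positive definite matrix $H_t$. Its *label step* implements (1). Its *forgetting step* lowers the precision along $z_t$ when the width $s_t$ is below a floor $\theta$, since $q$ could then be negative.

**Algorithm 1 (RISE).**

**Input:** a closed convex set $K$, a point $w_1\in K$, a floor $\theta\ge0$, a bandwidth function $h(\cdot)$ and a step size function $\eta(\cdot)$.

Set $H_1=R^{-2}I$. For $t=1,2,\dots$:

1. Observe $z_t$. Let $s_t=(z_t^\top H_t^{-1}z_t)^{1/2}$, and let $p_t$ be $\langle w_t,z_t\rangle$ clipped to $[-2,2]$.
2. If clipping occurred, set $\tilde w_t=w_t+(p_t-\langle w_t,z_t\rangle)H_t^{-1}z_t/s_t^2$. Otherwise set $\tilde w_t=w_t$.
3. Observe $v_t$, and let $m_t=v_t+p_t$ and $B_t=\mathbf 1\{|m_t|<h(s_t)\}$. With $\eta=\eta(s_t)$, choose $(a_t,b_t)$ as follows.
   - *Idle step*, if $B_t=0$: take $a_t=b_t=0$.
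   - *Forgetting step*, if $B_t=1$ and $s_t<\theta$: take $a_t=0$ and $b_t=-\eta^2$.
   - *Label step*, if $B_t=1$ and $s_t\ge\theta$: read $y_t$ and take
$$a_t=\frac{\eta y_t}{2}\Big(1-\frac{m_t^2}{s_t^2}\Big),\qquad b_t=\frac{\eta y_tm_t}{s_t^2}+\eta^2(1+\eta y_tm_t).$$
4. Set $H_{t+1}=H_t+b_tz_tz_t^\top$. Let $w_{t+1}$ be the $\|\cdot\|_{H_{t+1}}$-projection of $\tilde w_t+a_tH_{t+1}^{-1}z_t$ onto $K$.

If $K=\mathbb R^d$, a round costs $O(d^2)$ by the Sherman–Morrison formula. If $K$ is a ball, the projection is a convex trust-region problem, solvable in polynomial time.

The rank-one recursion is related to the online Newton step (Hazan et al., 2007), confidence-weighted learning (Dredze et al., 2008), and shallow-cut ellipsoid pricing (Cohen et al., 2020). Step 2 is the slab projection of Luo et al. (2016). Sampling in a band and shrinking the search region follow Balcan et al. (2007). Nonnegative polynomial reweightings of $yg$ were used as certificates by Diakonikolas et al. (2020a). The ingredients specific to RISE are the signed term $\eta y_tm_t/s_t^2$ and its pairing with the forgetting step.

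## 4 Definitions and Assumptions

Unless stated otherwise, $z_t$ may depend arbitrarily on $\mathcal F_{t-1}$. We call the regressors *i.i.d.* if each $z_t$ is independent of $\mathcal F_{t-1}$ and has a fixed law.

**Definition 1 (Errors).** The error in round $t$ is $\xi_t=\langle\beta,z_t\rangle-p_t$. For i.i.d. regressors, the error of a vector $w$ is
$$D(w)=\big(\mathbb E\min\{\langle w-\beta,z\rangle^2,1\}\big)^{1/2}.$$

**Assumption 2 (Median and range).** Almost surely, $\mu_tg_t\ge0$, $|\langle\beta,z_t\rangle|\le1$ and $\|z_t\|\le R$. Also $\|\beta\|\le R$.

**Assumption 3 (One continuous regressor).** Given $\mathcal F_{t-1}$ and $z_t$, the law of $v_t$ has a density on $[-3,3]$ with values in $[f_0,f_1]$, where $f_0>0$.

**Assumption 4 (Margin).** For some $c\in(0,1]$, we have $\mu_tg_t\ge cg_t^2$ whenever $|v_t|\le3$.

Assumption 4 holds if the conditional density of $e$ is uniformly bounded below near zero. The bound $R$ enters our rates only through $\log R$. By Assumption 2,
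$$\min\{|\langle\beta-w_t,z_t\rangle|,1\}\le|\xi_t|\le\min\{|\langle\beta-w_t,z_t\rangle|,3\}.\tag{2}$$

## 5 Convergence Analysis

Assumptions 2 and 3 hold throughout. In the lemmas we also assume $\beta\in K$ and $\|w_1-\beta\|\le R$. Define
$$Q_t=\|\beta-w_t\|_{H_t}^2,\qquad V_t=Q_t-\log\det(R^2H_t),$$
so that $V_1=Q_1\le1$.

The point $\tilde w_t$ is the $\|\cdot\|_{H_t}$-projection of $w_t$ onto $\{w:|\langle w,z_t\rangle|\le2\}$, a set containing $\beta$. Hence $\|\beta-\tilde w_t\|_{H_t}^2\le Q_t$. Since $\xi_t=\langle\beta-\tilde w_t,z_t\rangle$, Cauchy–Schwarz gives
$$|\xi_t|\le s_t\sqrt{Q_t}.\tag{3}$$
If $b_t\le n^2$ in each of at most $n$ rounds, then $R^2H_t\preceq(1+n^3R^4)I$. In that case
$$\log\det(R^2H_t)\le4\Lambda.\tag{4}$$

Call round $t$ *safe* if it is not a label step, or if $|m_t\xi_t|\le s_t^2/2$. Safety is determined before $y_t$ is read. We write $\mathbb E_t$ for expectation given $\mathcal F_{t-1},z_t,v_t$.

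**Lemma 5 (One step).**

(i) An idle step has $V_{t+1}\le V_t$.

(ii) A forgetting step with $\eta\theta\le1/2$ has $H_{t+1}\succ0$ and $V_{t+1}-V_t\le-\eta^2\xi_t^2+2\eta^2\theta^2$.

(iii) A label step with $|m_t|\le s_t$ and $\eta|m_t|\le1/2$ has $H_{t+1}\succ0$. If it is also safe, then
$$\log\mathbb E_t\,e^{V_{t+1}-V_t}\le-\frac\eta2\mu_tg_t+5\eta^2g_t^2+4\eta^2m_t^2-\frac12\log(1+\eta^2s_t^2).$$

**Remark 6.** The offset appears in (iii) only as $m_t^2$, whereas the band estimator of Section 2.1 pays $|m_t|$. This is what permits a bandwidth proportional to the target error.

The next lemma collects standard martingale bounds.

**Lemma 7 (Concentration).** Fix a filtration and a horizon of at most $n$. Each of the following holds with probability at least $1-n^{-3}$.

(i) If $X_t$ is adapted and $e^{X_t}$ has conditional mean at most one, then $\sum_{i\le t}X_i\le3\Lambda$ for all $t$.

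(ii) If $U_t\in[0,1]$ is adapted with conditional mean $\bar U_t$, then $\sum U_t\le2\sum\bar U_t+3\Lambda$.

(iii) In the setting of (ii), $\sum\bar U_t\le2\sum U_t+6\Lambda$.

Combining the two lemmas controls the accumulated error.

**Lemma 8 (Accumulated error).** Let Assumption 4 hold. Run RISE for $N\le n$ rounds with constant step size $\eta=c/14$ and constant bandwidth $h$, where
$$0<h\le\theta,\qquad 1/n\le\theta\le1,\qquad f_1Nh\theta^2\le\Lambda.$$
With probability at least $1-4n^{-3}$, both of the following hold.

(a) For every $t$, if rounds $1,\dots,t$ are safe, then $Q_{t+1}\le9\Lambda$.

(b) If all rounds are safe, then $\sum_t\xi_t^2$ and $\sum_t\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]$ are both at most $10\Lambda/(f_0h\eta^2)$.

It remains to ensure safety. Our first theorem obtains it from part (a), with no distributional condition on $z_t$.

**Theorem 9 (Arbitrary regressors).** Let Assumption 4 hold, and let $n\ge C\Lambda^{3/2}$. Run RISE with $K=\mathbb R^d$, $w_1=0$ and
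$$\eta=\frac c{14},\qquad\theta=\Big(\frac{6\Lambda^{3/2}}{f_1n}\Big)^{1/3},\qquad h=\frac{\theta}{6\sqrt\Lambda}.$$
With probability at least $1-1/n$,
$$\frac1n\sum_{t=1}^n\xi_t^2\le C\,\frac{d\log(nR)}{n^{2/3}}.$$
For i.i.d. regressors, an iterate $\hat w$ drawn uniformly from $w_1,\dots,w_n$ satisfies $\mathbb E\,D(\hat w)^2\le Cd\log(nR)/n^{2/3}$.

For smaller $n$ these bounds are trivial by (2). Light tails allow a wider band and give the optimal dependence on $d$.

**Theorem 10 (Minimax rate).** Let Assumption 4 hold. Suppose the regressors are i.i.d. and $\mathbb E\,zz^\top\succeq I$. Suppose also that, for some $L\ge1$,
$$\mathbb P(|\langle u,z\rangle|>x)\le e^{1-x/L}\quad\text{for all unit vectors }u\text{ and all }x>0.$$

(a) Running RISE on a sequence of shrinking balls produces, in polynomial time, an estimate $\hat w$ such that with probability at least $1-1/n$,
$$\|\hat w-\beta\|\le C\Big(\frac{d\log^2(nR)}n\Big)^{1/3}.$$

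(b) Let $n\ge d$. For every estimator there is an instance of this model, with absolute constants $c,f_0,f_1,L$ and $R=2\sqrt d$, on which $\|\hat w-\beta\|\ge(d/n)^{1/3}/C$ with probability at least $1/4$.

We finally drop Assumption 4. Nearly uninformative labels may now occur anywhere, provided they are rare.

**Theorem 11 (General noise).** Suppose $\tau\in(0,1]$ satisfies $\mathbb P(|\mu_t|<\tau\mid\mathcal F_{t-1})\le\Lambda/(n\tau^2)$ for all $t$. Put $\rho=3\sqrt\Lambda$ and $\eta_0=\tau/(40\rho)$. Run RISE with $K=\mathbb R^d$, $w_1=0$, $\theta=0$ and
$$\eta(s)=\frac{\eta_0}s,\qquad h(s)=\min\Big\{1,\frac s{2\rho}\Big\}\mathbf 1\{s\ge1/n\}.$$
With probability at least $1-1/n$, both $\sum_{t\le n}|\xi_t|$ and $\sum_{t\le n}\mathbb E[|\xi_t|\mid\mathcal F_{t-1}]$ are at most $C\Lambda^2/\tau^2$.

**Corollary 12.** Let the observations be i.i.d., and let $\hat w$ be a uniformly chosen iterate in Theorem 11. Let $\mathrm{dis}(\hat w)$ be the probability that $\operatorname{sign}(v+\langle\hat w,z\rangle)$ differs from $\operatorname{sign}(v+\langle\beta,z\rangle)$ on a fresh example.

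(i) Under Massart noise, meaning $|\mu|\ge\tau$, we have $\mathbb E\,\mathrm{dis}(\hat w)\le C\Lambda^2/(n\tau^2)$.

(ii) Under Tsybakov noise, meaning $\mathbb P(|\mu|<x)\le Ax^{\alpha/(1-\alpha)}$ for $x\in(0,1]$ with $A\ge1$, a suitable $\tau$ gives
$$\mathbb E\,\mathrm{dis}(\hat w)\le C\Lambda\,(\Lambda/n)^{\alpha/(2-\alpha)}.$$
No estimator has a better exponent of $n$.

## 6 Proof of Main Results

### 6.1 Proof of Theorem 9

The lower bound on $n$ gives $1/n\le\theta\le1$, and the parameters satisfy $f_1nh\theta^2=\Lambda$. Work on the event of Lemma 8.

We show by induction that every round is safe. If the rounds before $t$ are safe, then $Q_t\le9\Lambda$, by part (a) or because $t=1$. If round $t$ is a label step, then $s_t\ge\theta$, and (3) gives
$$\frac{|m_t\xi_t|}{s_t^2}\le\frac{3h\sqrt\Lambda}{\theta}=\frac12 .$$
So round $t$ is safe. Part (b) now yields
$$\frac1n\sum_t\xi_t^2\le\frac{10\Lambda}{f_0nh\eta^2}=\frac{10f_1\theta^2}{f_0\eta^2}\le\frac{C\Lambda}{n^{2/3}}.$$

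The same bound holds for the conditional means. For i.i.d. regressors, (2) gives $D(w_t)^2\le\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]$. Since $D\le1$, the failure event adds at most $1/n$ to $\mathbb E\,D(\hat w)^2$. ∎

### 6.2 Proof of Theorem 10

**(a)** We have $\|\beta\|^2\le\mathbb E\langle\beta,z\rangle^2\le1$. We may assume $n^2\ge2f_1$, since otherwise $\hat w=0$ suffices.

For a unit vector $u$, the tail bound gives $\mathbb E\langle u,z\rangle^4\le24eL^4$. The Paley–Zygmund inequality then gives $\mathbb P(\langle u,z\rangle^2\ge1/2)\ge1/(96eL^4)$. Consequently
$$\|w-\beta\|^2\le384eL^4\,D(w)^2\quad\text{whenever }\|w-\beta\|\le2.\tag{5}$$

Let $\bar w_1=0$ and $r_j=2^{1-j}$, and fix a small constant $\gamma\in(0,1)$. Stage $j$ runs RISE on fresh observations. It starts at $\bar w_j$, takes $K$ to be the ball of radius $r_j$ about $\bar w_j$, and uses
$$\eta=\frac c{14},\qquad\theta_j=\gamma r_j,\qquad h_j=\frac{\gamma^2r_j}{20L\ell},\qquad N_j=\Big\lfloor\frac{\Lambda}{f_1h_j\theta_j^2}\Big\rfloor .$$
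Its output $\bar w_{j+1}$ is the average of its $N_j$ iterates. We stop when the remaining observations do not suffice for the next stage.

For small $\gamma$ the argument of the floor is at least one, so $N_j\ge\Lambda/(2f_1h_j\theta_j^2)$. In a completed stage $N_j\le n$, which gives $\theta_j^3\ge1/(2f_1n)\ge n^{-3}$. Thus the parameter conditions of Lemma 8 hold.

Suppose $\|\bar w_j-\beta\|\le r_j$. Every iterate of stage $j$ is within $2r_j$ of $\beta$ and is independent of the next regressor. By (2) and the tail bound, each round has $|\xi_t|\le10L\ell r_j$, except with probability $en^{-5}$. This implies $h_j|\xi_t|\le\theta_j^2/2$, so the round is safe.

By convexity, (5), (2) and Lemma 8(b),
$$\|\bar w_{j+1}-\beta\|^2\le384eL^4\cdot\frac{20f_1\gamma^2r_j^2}{f_0\eta^2}\le\frac{r_j^2}4$$
when $\gamma$ is small enough. There are at most $n$ stages, so the total failure probability is at most $4n^{-2}+en^{-4}\le1/n$.

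If $J$ stages are completed, then $n<\sum_{j\le J+1}N_j\le Cd\ell^2/r_{J+1}^3$. Hence $\hat w=\bar w_{J+1}$ has error at most $r_{J+1}\le C(d\ell^2/n)^{1/3}$.

**(b)** Define a reference law $P_0$ as follows. The regressor $z$ is uniform on $\{\pm2\}^d$, $v$ is independent and uniform on $[-3,3]$, and the mean label is $v/6$.

For $\|\beta\|\le r$, obtain $P_\beta$ by conditioning $z$ on $|\langle\beta,z\rangle|\le1$ and setting
$$\mu=\begin{cases}v/6,&|v|\ge|\langle\beta,z\rangle|,\\ g/12,&\text{otherwise.}\end{cases}$$
In the first case $vg\ge0$ and $|g|\le2|v|$. So Assumption 4 holds with $c=1/12$.

By Hoeffding's inequality, the conditioning removes probability $\pi\le2e^{-1/(8r^2)}$. For small $r$, the conditioned law therefore satisfies the tail bound with an absolute $L$. Its second moment in each unit direction is at least $4-\sqrt{48\pi}\ge1$.

Given $z$, the mean labels under $P_\beta$ and $P_0$ differ with probability at most $|\langle\beta,z\rangle|/3$, and by at most $|\langle\beta,z\rangle|/3$. Both lie in $[-1/2,1/2]$. Bounding the Kullback–Leibler divergence of the labels by their $\chi^2$ divergence gives
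$$\mathrm{KL}(P_\beta\|P_0)\le-\log(1-\pi)+C\,\mathbb E|\langle\beta,z\rangle|^3\le Cr^3.$$

The ball of radius $r$ contains $4^d$ points at mutual distance at least $r/4$. Take $r$ to be a small multiple of $(d/n)^{1/3}$, so that $Cnr^3\le(d\log4)/4$. By Fano's inequality, any rule for identifying the true point fails with probability at least $1/4$ at one of these points. Applying this to the point nearest $\hat w$ shows that $\|\hat w-\beta\|\ge r/8$ with that probability. ∎

### 6.3 Proof of Theorem 11

Every round with $B_t=1$ is a label step with $s_t\ge1/n$ and $|m_t|\le s_t/(2\rho)$. Hence the first two conditions of Lemma 5(iii) hold. Also $b_t\le1/s_t^2\le n^2$, so (4) applies.

Consider a label step with $Q_t\le\rho^2$. By (3) it is safe, and $x_t=|g_t|/s_t$ is at most $2\rho$. Lemma 5(iii) gives
$$\log\mathbb E_t\,e^{V_{t+1}-V_t}\le-\frac{\eta_0}2|\mu_t|x_t+5\eta_0^2x_t^2+\frac{\eta_0^2}{\rho^2}-\frac12\log(1+\eta_0^2).$$
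We bound the terms in turn:

- The first is at most $-\eta_0\tau x_t/2+(\tau^2/40)\mathbf 1\{|\mu_t|<\tau\}$.
- The second is at most $10\eta_0^2\rho x_t=\eta_0\tau x_t/4$.
- The last two sum to at most $-\eta_0^2/4$, because $\rho^2\ge9$ and $\log(1+\eta_0^2)\ge3\eta_0^2/4$.

Let $U_t=(\eta_0\tau x_t+\eta_0^2)/4$ if $B_t=1$ and $Q_t\le\rho^2$, and let $U_t=0$ otherwise. Then $U_t\in[0,1]$, and Lemma 7(i) applies to
$$X_t=\mathbf 1\{Q_t\le\rho^2\}\Big(V_{t+1}-V_t+U_t-\frac{\tau^2}{40}\mathbf 1\{|\mu_t|<\tau\}\Big).$$
Lemma 7(ii) gives $\tau^2\sum_t\mathbf 1\{|\mu_t|<\tau\}\le5\Lambda$. On these two events, whenever $Q_1,\dots,Q_t\le\rho^2$,
$$Q_{t+1}+\sum_{i\le t}U_i\le1+4\Lambda+3\Lambda+\Lambda/8\le9\Lambda=\rho^2.$$
By induction, $Q_t\le\rho^2$ for all $t$, and $\sum_tU_t\le9\Lambda$.

Next we bound $\bar U_t=\mathbb E[U_t\mid\mathcal F_{t-1},z_t]$ from below when $Q_t\le\rho^2$. The band lies inside $[-3,3]$, and there are three cases.

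- If $1/n\le s_t\le2\rho$, then $h=s_t/(2\rho)$. Since $\int_{-h}^h|m+\xi_t|\,dm\ge2h|\xi_t|$, we get $\bar U_t\ge f_0\eta_0\tau|\xi_t|/(4\rho)=10f_0\eta_0^2|\xi_t|$.
- If $s_t>2\rho$, then $h=1$, and $\bar U_t\ge f_0\eta_0^2/2\ge f_0\eta_0^2|\xi_t|/6$.
- If $s_t<1/n$, then $|\xi_t|\le\rho/n$ by (3).

In every case, $\bar U_t\ge(f_0\eta_0^2/6)(|\xi_t|-\rho/n)$. Lemma 7(iii) gives $\sum_t\bar U_t\le24\Lambda$. Therefore
$$\sum_t|\xi_t|\le\frac{144\Lambda}{f_0\eta_0^2}+\rho\le\frac{C\Lambda^2}{\tau^2}.$$
A second use of Lemma 7(iii), conditioning only on $\mathcal F_{t-1}$, bounds the sum of conditional means. The total failure probability is at most $4n^{-3}$. ∎

### 6.4 Proof of Corollary 12

If $p_t$ is not clipped, the classifiers given by $w_t$ and $\beta$ disagree only when $v_t$ lies in a subinterval of $[-2,2]$ of length $|\xi_t|$. If $p_t$ is clipped, then $|\xi_t|\ge1$. Hence
$$\mathrm{dis}(w_t)\le\max\{f_1,1\}\,\mathbb E[|\xi_t|\mid\mathcal F_{t-1}].$$
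Theorem 11 now gives $\mathbb E\,\mathrm{dis}(\hat w)\le C\Lambda^2/(n\tau^2)$, which proves (i).

For (ii) we may assume $\Lambda\le n$. Take $\tau=(\Lambda/(An))^{(1-\alpha)/(2-\alpha)}$. Then $A\tau^{\alpha/(1-\alpha)}=\Lambda/(n\tau^2)$, so Theorem 11 applies and gives the stated rate.

For optimality, take $d=1$, $z=1$, $v$ uniform on $[-3,3]$ and $\beta\in\{0,r\}$. Let $|\mu|=r^{(1-\alpha)/\alpha}$ for $v\in(-r,0)$, and $|\mu|=1$ elsewhere. Both laws satisfy the Tsybakov condition. For small $r$, their Kullback–Leibler divergence is $O(r^{(2-\alpha)/\alpha})$, and their Bayes classifiers disagree with probability $r/6$. Le Cam's two-point bound, with $r$ a small multiple of $n^{-\alpha/(2-\alpha)}$, completes the proof. ∎

## 7 Final Remarks

Up to logarithms, the cube-root rate in Manski's model is attainable in polynomial time, with no distributional condition on the regressors other than $v$. For light-tailed designs, the dependence on dimension is optimal as well. For arbitrary designs, our error exceeds $(d/n)^{1/3}$ by a factor $\tilde O(d^{1/6})$. We do not know whether an efficient estimator can remove this factor, or the extra factor $d$ in Corollary 12.

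## A Proof of Auxiliary Lemmas

### A.1 Proof of Lemma 5

We drop the subscript $t$ on scalars. If $1+bs^2>0$, then $H_{t+1}\succ0$, and
$$\det H_{t+1}=(1+bs^2)\det H_t,\qquad z_t^\top H_{t+1}^{-1}z_t=\frac{s^2}{1+bs^2}.$$
Neither projection increases the distance to $\beta$. Expanding $\|\beta-\tilde w_t-aH_{t+1}^{-1}z_t\|_{H_{t+1}}^2$ therefore gives
$$V_{t+1}-V_t\le b\xi^2-2a\xi+\frac{a^2s^2}{1+bs^2}-\log(1+bs^2).\tag{6}$$
Part (i) is immediate. Part (ii) follows from $-\log(1-x)\le2x$ on $[0,1/2]$.

In a label step, $1+bs^2=(1+\eta ym)(1+\eta^2s^2)$, and the first factor lies in $[1/2,3/2]$. Since $a^2\le\eta^2/4$,
$$\frac{a^2s^2}{1+bs^2}\le\frac12\cdot\frac{\eta^2s^2}{1+\eta^2s^2}\le\frac12\log(1+\eta^2s^2).$$
We also have
$$-\log(1+\eta ym)\le-\eta ym+\eta^2m^2,\qquad b\xi^2\le\frac{\eta ym\xi^2}{s^2}+\frac32\eta^2\xi^2.$$

Substitute these bounds into (6). By (1), the terms linear in $\eta$ sum to $-\eta ygq$, where $q=1-m\xi/s^2$. Using $\xi^2\le2g^2+2m^2$, we obtain
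$$V_{t+1}-V_t\le-\eta ygq+3\eta^2g^2+4\eta^2m^2-\frac12\log(1+\eta^2s^2).$$

In a safe round, $q\in[1/2,3/2]$. Hoeffding's lemma and $\mu g\ge0$ give
$$\log\mathbb E_t\,e^{-\eta ygq}\le-\eta q\mu g+\frac12\eta^2q^2g^2\le-\frac\eta2\mu g+\frac98\eta^2g^2.$$
Combining the last two displays proves (iii). ∎

### A.2 Proof of Lemma 7

Part (i) is Ville's inequality for the supermartingale $\exp(\sum_{i\le t}X_i)$, together with $3\log n\le3\Lambda$.

On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So (i) applies to $X_t=U_t-2\bar U_t$ and to $X_t=\bar U_t/2-U_t$. These give (ii) and (iii). ∎

### A.3 Proof of Lemma 8

The parameter conditions of Lemma 5 hold, and $b_t\le1/\theta\le n^2$, so (4) applies. If $B_t=1$, then $|v_t|\le3$.

In a safe label step, Assumption 4 and $c=14\eta$ turn Lemma 5(iii) into
$$\log\mathbb E_t\,e^{V_{t+1}-V_t}\le-2\eta^2g_t^2+4\eta^2m_t^2\le-\eta^2\xi_t^2+6\eta^2\theta^2.$$
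Here we used $2g_t^2\ge\xi_t^2-2m_t^2$ and $|m_t|\le\theta$. Together with Lemma 5(i) and (ii), this lets us apply Lemma 7(i) to
$$X_t=\mathbf 1\{t\text{ is safe}\}\big(V_{t+1}-V_t+\eta^2B_t(\xi_t^2-6\theta^2)\big).$$

Lemma 7(ii) and Assumption 3 give $\sum_tB_t\le4f_1hN+3\Lambda$. Hence $6\eta^2\theta^2\sum_tB_t\le42\eta^2\Lambda\le\Lambda$. If rounds $1,\dots,t$ are safe, then (4) and $V_1\le1$ yield
$$Q_{t+1}+\eta^2\sum_{i\le t}B_i\xi_i^2\le1+4\Lambda+3\Lambda+\Lambda\le9\Lambda.$$
This proves (a).

For (b), let $U_t=B_t\xi_t^2/9$, which lies in $[0,1]$ by (2). Given $\mathcal F_{t-1}$ and $z_t$, its mean is at least $2f_0h\xi_t^2/9$. If all rounds are safe, Lemma 7(iii) gives
$$\frac{2f_0h}9\sum_t\xi_t^2\le\frac{2\Lambda}{\eta^2}+6\Lambda.$$
Since $\eta\le1/14$, this implies the first bound in (b). Conditioning only on $\mathcal F_{t-1}$ gives the second. We used Lemma 7 four times, so the failure probability is at most $4n^{-3}$. ∎
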